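# Minimax wavelet regression with no more local extrema than the signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wavelet estimator is noise-free if, with high probability, it returns a constant when the signal is constant. Antoniadis and Fryzlewicz showed that their SQRT rule has this property and comes within a logarithmic factor of the minimax rate over Besov balls. We strengthen both statements, for Gaussian regression on an equispaced grid with known variance. We construct a randomised estimator which, for every signal, has no more monotone runs than the signal, and hence no more local extrema, with probability at least $1-1/n$. On every Besov ball with $(1/p-1/2)_+<\nu<r$, where $r$ is the regularity of the wavelet, its maximum risk is asymptotically the smallest possible under this guarantee, and at most twice the unrestricted minimax risk. If the guarantee is required only for signals with at most $k_n=n^{o(1)}$ runs, a second estimator attains the unrestricted minimax constant. A Haar example shows that this can be impossible under the full guarantee. The constructions are theoretical, and no fast algorithm is claimed.

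**Keywords:** Wavelet regression, noise-free reconstruction, local extrema, Besov spaces, adaptive minimaxity.

## 1 Introduction

We wish to estimate the vector $f=(f_i)_{i=1}^n$ of values of a function on the grid $i/n$, given

$$y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n=2^J,\tag{1}$$

where the $\varepsilon_i$ are independent $N(0,1)$ variables. With $\|\cdot\|$ the Euclidean norm, the risk of an estimator is $\mathrm{MSE}(\hat f,f)=n^{-1}\mathbb E\|\hat f-f\|^2$. Smoothness is described through the detail coefficients $d_{j,k}$, $0\le j<J$, $1\le k\le2^j$, of $f$ under an orthonormal discrete wavelet transform $W$.

Universal thresholding (Donoho and Johnstone, 1994a) has the *noise-free reconstruction property*: a constant signal is estimated by a constant with probability tending to one. Antoniadis and Fryzlewicz (2005) kept this property with lower, scale-dependent thresholds. Their Theorem 3.1 bounds the risk of the resulting SQRT estimator by $C_0\log(n)\,n^{-2\nu/(2\nu+1)}$ on Besov balls with $\nu>1/p$.

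Better risk bounds are available. Block thresholding removes the logarithm for $p\ge2$ (Cai, 1999), and empirical Bayes thresholding also covers $p<2$ (Johnstone and Silverman, 2005). Zhang (2005) attains the exact minimax constant on all balls with $\nu>(1/p-1/2)_+$. These results do not control the oscillations of the estimate, and neither does the Besov norm bound of Donoho (1995). Thresholding can turn a monotone signal into an estimate with many extrema (Coifman and Donoho, 1995).

A different literature controls oscillations directly. Donoho (1988) obtained lower confidence bounds for the number of modes by minimising it over a confidence set. Multiscale procedures for regression were developed by Davies and Kovac (2001), Dümbgen and Spokoiny (2001), and Davies, Kovac and Meise (2009). They require each feature to be significant on its own, and their convergence rates contain logarithmic factors.

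In this paper we show that no logarithm need be lost. With probability at least $1-1/n$, our estimate is constant if the signal is constant, monotone if the signal is monotone, and in general has no more local extrema than the signal. For $(1/p-1/2)_+<\nu<r$, with $r$ the regularity of $W$, it is asymptotically minimax, constant included, among estimators with this guarantee. The guarantee costs at most a factor of two in asymptotic risk. To our knowledge, even the minimax rate had not been obtained over this scale under such a guarantee.

The difficulty is that a signal in a Besov ball can have of the order of $n^{1/(2\nu+1)}$ extrema, none of them individually significant. We therefore count extrema without locating them.

Section 2 defines the guarantee and the basic estimators. Section 3 states their risk properties. Section 4 describes the data-driven step which gives the optimal constant, and Section 5 concludes. The longer proofs are in the Appendices.

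## 2 A noise-free reconstruction property for all signals

For a finite sequence $x$, let $\kappa(x)$ be its number of monotone runs. This is the largest $k$ for which some subsequence $x_{i_0},\dots,x_{i_k}$ has non-zero successive differences of alternating sign. Thus $\kappa(x)=0$ means that $x$ is constant, and $\kappa(x)\le1$ that it is monotone. The number of interior local extrema, with a plateau counted once, is $\mathrm{ex}(x)=(\kappa(x)-1)_+$. It equals the number of sign changes among the differences of $x$.

We call a possibly randomised estimator *faithful* if

$$P_f\{\kappa(\hat f)\le\kappa(f)\}\ge1-1/n\qquad\text{for every }f\in\mathbb R^n.\tag{2}$$

Shifting an estimate so that its mean is $\bar y$ preserves $\kappa$ and adds at most $1/n$ to the MSE. After this shift, (2) contains the usual noise-free reconstruction property.

We use four elementary facts.

* **(R1)** Replacing $x$ by its means over the intervals of a partition does not increase $\kappa$. Indeed, each interval contains a value at least, and a value at most, its mean.
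* **(R2)** Deleting terms does not increase $\kappa$. Nor does inserting, between two neighbouring terms, a monotone chain leading from one to the other.
* **(R3)** If $x$ is cut into $M$ consecutive pieces $x_S$, then $\sum_S\mathrm{ex}(x_S)\le\mathrm{ex}(x)\le\sum_S\mathrm{ex}(x_S)+2(M-1)$.
* **(R4)** If one index is marked in each interior extremal plateau, then $x$ is monotone on every interval without a mark.

The set $\mathcal M_k=\{x\in\mathbb R^n:\kappa(x)\le k\}$ is closed, and we write $e_k(f)$ for its distance from $f$. We now construct a lower confidence bound $\hat k$ for $\kappa(f)$ from two ingredients. Put $\lambda=\log\{(J+1)n\}$. The letter $K$ denotes constants, independent of $n$ and $f$, which may change from line to line.

### 2.1 A bound from dyadic partitions

The dyadic intervals of level $j$ are the $2^j$ consecutive blocks of length $n2^{-j}$ in $\{1,\dots,n\}$. For a partition $\mathcal P$ into dyadic intervals of any levels, let $A_{\mathcal P}$ replace a vector by its mean on each cell. Define

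$$\mathcal C=\{h:\ \|A_{\mathcal P}(y-h)\|^2\le10|\mathcal P|+4\lambda\ \text{ for all }\mathcal P\},\qquad\hat k_0=\min_{h\in\mathcal C}\kappa(h).$$

There are at most $4^M$ such partitions with $M$ cells, and $P(\chi^2_M>x)\le2^{M/2}e^{-x/4}$. Hence

$$P_f(f\notin\mathcal C)\le e^{-\lambda}\sum_{M\ge1}(4\sqrt2\,e^{-5/2})^M\le e^{-\lambda}.\tag{3}$$

Avoiding logarithms by using only exponentially many models of each dimension is a familiar device in model selection (Birgé and Massart, 2000).

### 2.2 A bound from deconvolution

The second ingredient counts weak extrema in aggregate. It adapts the Fourier approach to non-smooth functionals of Lepski, Nemirovski and Spokoiny (1999) and Jin (2008).

Let $D$ be the largest power of two not exceeding $J^{1/6}$. For $\theta\in\mathbb R^D$ put

$$F(\theta)=\min_{u\in\mathbb R^D}\{\mathrm{ex}(u)+D\|\theta-u\|\}.\tag{4}$$

The minimum exists because $\mathrm{ex}$ is lower semicontinuous. The function $F$ is $D$-Lipschitz, and $0\le F\le\mathrm{ex}\le D$.

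Fix an even probability density $w$ with $\int|x|w(x)\,dx\le1$ whose Fourier transform $\hat w$ is smooth and compactly supported. A rescaled square of a real even function with such a transform will do. Let $v$ have Fourier transform $\hat w(\xi/D^2)e^{\xi^2/2}$, and set

$$T=F*v^{\otimes D},\qquad H=D\|v\|_1^D.$$

The convolution of $v$ with the standard normal density is $D^2w(D^2\,\cdot)$. So, for $Y\sim N(\theta,\mathrm{Id}_D)$,

$$|T|\le H,\qquad|\mathbb ET(Y)-F(\theta)|\le D\cdot D\cdot D^{-2}=1.$$

Also $\|v\|_1\le K(\|\hat v\|_2+\|\hat v'\|_2)\le e^{KD^4}$, which gives $H=n^{o(1)}$.

For each level $1\le j\le J$ with $2^j\ge D$, arrange the normalised sums $|I|^{-1/2}\sum_{i\in I}y_i$ over its intervals into $M_j=2^j/D$ consecutive groups $Y_S$ of length $D$. These are independent, with $Y_S\sim N(\theta_S,\mathrm{Id}_D)$. By (R1) and (R3),

$$\Sigma_j:=\sum_SF(\theta_S)\le\kappa(f).$$

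Define

$$\hat\Sigma_j=\sum_ST(Y_S)-M_j-H\sqrt{2M_j\lambda},\qquad\hat k=\max\Big\{\hat k_0,\ \max_j\lceil\hat\Sigma_j\rceil\Big\}.$$

By Hoeffding's inequality, each of the two inequalities

$$\Sigma_j-2M_j-2H\sqrt{2M_j\lambda}\ \le\ \hat\Sigma_j\ \le\ \Sigma_j\tag{5}$$

fails with probability at most $e^{-\lambda}$. Together with (3), this proves that

$$P_f\{f\in\mathcal C\text{ and }\hat k\le\kappa(f)\}\ge1-1/n\qquad\text{for every }f.\tag{6}$$

### 2.3 The estimators

It remains to move a pilot estimate into the non-convex set $\mathcal M_{\hat k}$. The next lemma is a minimax form of the fact that a posterior draw has twice the risk of the posterior mean (see Blau and Michaeli, 2018).

**Lemma 2.1** *For every non-empty closed $\mathcal M\subset\mathbb R^n$ and every $x\in\mathbb R^n$, there is a probability measure $Q$ on $\mathcal M$ such that*

$$\int\|g-h\|^2\,Q(dg)\le2\|x-h\|^2\qquad\text{for all }h\in\mathcal M.$$

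*Proof.* Let $h_0\in\mathcal M$ be nearest to $x$, at distance $e$, and let $\mathcal M'=\{h\in\mathcal M:\|h-x\|\le6e\}$. For any probability measure $\pi$ on this compact set,

$$\iint\|g-h\|^2\pi(dg)\pi(dh)\le2\int\|x-h\|^2\pi(dh).$$

The minimax theorem for continuous games on compact sets therefore gives a $Q$ which works for all $h\in\mathcal M'$. For $h\in\mathcal M\setminus\mathcal M'$, the triangle inequality through $h_0$ and $x$ bounds the $L^2(Q)$ norm of $\|g-h\|$ by $(\sqrt2+1)e+\|x-h\|\le\sqrt2\|x-h\|$. □

Let $\tilde f$ be a non-randomised pilot estimator. To avoid measurability questions we round it to $n^{-1}\mathbb Z^n$, which moves it by at most $n^{-1/2}$. The **RUN** estimator is a draw from the measure of Lemma 2.1 with $x=\tilde f$ and $\mathcal M=\mathcal M_{\hat k}$. It is faithful by (6).

We also use a variant in the smooth-then-isotonise spirit of Mammen (1991). A *pattern* with $k\ge1$ runs is specified by indices $1=i_0<\dots<i_k=n$ and alternating directions. It is the closed convex cone of vectors that are monotone in the prescribed direction on each $[i_{l-1},i_l]$. The pattern with no runs consists of the constants.

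Let $\hat{\mathcal K}$ be the first pattern, in a fixed ordering, which has $\hat k_0$ runs and meets $\mathcal C$. Given an integer $k_n\ge1$, the **RUN-ISO** estimator is the projection of $\tilde f$ onto $\hat{\mathcal K}$ if $\hat k\le k_n$, and is $\tilde f$ otherwise.

## 3 Risk properties of the RUN estimators

We take $W$ to be the periodised transform generated by compactly supported orthonormal father and mother wavelets of Hölder regularity $r$. The Haar transform is also allowed, and for it $r$ may be taken arbitrarily large.

With $s=\nu+1/2-1/p$ and $\tilde d_{j,k}=d_{j,k}/\sqrt n$, consider the Besov ball

$$\Theta=\Big\{f\in\mathbb R^n:\ \sum_{j=0}^{J-1}2^{jsq}\|\tilde d_j\|_p^q\le C^q\Big\},$$

with the usual change for $q=\infty$. We call it *admissible* if its parameters are fixed and

$$0<p,q\le\infty,\qquad0<C<\infty,\qquad(1/p-1/2)_+<\nu<r.$$

The lower limit on $\nu$ is weaker than the condition $\nu>1/p$ of Antoniadis and Fryzlewicz. The upper limit is the usual one for identifying sequence balls with function balls. Their sequence-space calculation does not need it, but ours does, because extrema are counted in the signal domain.

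Let $R_n(\Theta)$ be the minimax MSE over $\Theta$, and $R_n^\circ(\Theta)\ge R_n(\Theta)$ the minimax MSE among faithful estimators. Both infima allow randomisation and knowledge of $\Theta$. Put $N=n^{1/(2\nu+1)}$. It is known that

$$R_n(\Theta)\asymp N/n=n^{-2\nu/(2\nu+1)}$$

(Donoho and Johnstone, 1998; Zhang, 2005, equation (3.10)). The lower bound needs only one level with $2^j\asymp N$, so it holds in the finite model.

**Theorem 3.1** *In model (1), the randomised estimator RUN-CV of Section 4, which does not depend on $(\nu,p,q,C)$, is faithful for every $n$. For every admissible ball $\Theta$, it satisfies*

$$\sup_{f\in\Theta}\mathrm{MSE}(\hat f,f)=(1+o(1))R_n^\circ(\Theta)\le(2+o(1))R_n(\Theta)=O\big(n^{-2\nu/(2\nu+1)}\big).$$

The factor two disappears if signals with very many extrema are exempted from the guarantee.

**Theorem 3.2** *Let $\hat f$ be the non-randomised estimator RUN-ISO, with the pilot of Section 4. The inequality in (2) holds for every $f$ with $\kappa(f)\le k_n$. For every admissible ball with $k_n\log^2n=o(N)$,*

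$$\sup_{f\in\Theta}\mathrm{MSE}(\hat f,f)=(1+o(1))R_n(\Theta).$$

*In particular, a choice $k_n=n^{o(1)}$ works for all admissible balls simultaneously.*

In general, some such exemption is necessary.

**Theorem 3.3** *For the Haar transform there is an admissible ball, with $p=1$ and $1/2<\nu<1$, for which $\limsup_nR_n^\circ(\Theta)/R_n(\Theta)>1$.*

The proof uses only signals with $O(N)$ runs. For this ball, the range of $k_n$ in Theorem 3.2 is therefore optimal up to logarithmic factors.

The main step towards the upper bounds is the following proposition. It says that the extrema missed by $\hat k$ can be removed at a cost negligible compared with the minimax risk.

**Proposition 3.4** *For every admissible ball, $\sup_{f\in\Theta}\mathbb E\,e_{\hat k}(f)^2=o(N)$.*

Apply Lemma 2.1 with $h$ a point of $\mathcal M_{\hat k}$ nearest to $f$. For any pilot, the triangle inequality gives

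$$\big(\mathbb E\|\hat f^{\rm RUN}-f\|^2\big)^{1/2}\le\sqrt2\,\big(\mathbb E\|\tilde f-f\|^2\big)^{1/2}+(1+\sqrt2)\big(\mathbb E\,e_{\hat k}(f)^2\big)^{1/2}.\tag{7}$$

Thus any rate-optimal wavelet estimator can be made faithful without losing its rate. If randomisation is unwanted, a point of $\mathcal M_{\hat k}$ nearest to $\tilde f$ has error at most $2\|\tilde f-f\|+e_{\hat k}(f)$, which gives the factor four in place of two.

## 4 Data-driven choice of the ball

We obtain exact constants by selecting among minimax rules for finitely many balls, using the Gaussian sample splitting of Nemirovski (2000).

**Selection.** Let $\Theta_1,\dots,\Theta_L$ be the balls whose parameters $s,1/p,1/q,C$ are multiples of $J^{-2}$ in $[0,J]$, so that $L\le(J^3+1)^4$. Changing $s$, $1/p$ or $1/q$ by at most $J^{-2}$ changes the Besov quasi-norm on $\mathbb R^n$ by a factor $1+O(1/J)$. Hence, for admissible $\Theta$ and large $n$, some $l$ satisfies $\Theta\subset\Theta_l\subset(1+o(1))\Theta$.

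For $a\ge1$ we have $R_n(a\Theta)\le a^2R_n(\Theta)$. To see this, divide the data by $a$, add noise to restore unit variance, estimate, and multiply by $a$. This operation preserves faithfulness, so the same inequality holds for $R_n^\circ$. Consequently

$$R_n(\Theta_l)\sim R_n(\Theta),\qquad R_n^\circ(\Theta_l)\sim R_n^\circ(\Theta).\tag{8}$$

Put $\eta=J^{-1/4}$ and $c=(1+\eta^2)^{1/2}$, and draw an independent $z\sim N(0,\mathrm{Id}_n)$. The vectors

$$y'=(y+\eta z)/c\sim N(f/c,\mathrm{Id}_n),\qquad y''=y-z/\eta\sim N(f,(1+\eta^{-2})\mathrm{Id}_n)$$

are independent. Given estimators $\hat g_1,\dots,\hat g_L$, let $G_l=c\,\hat g_l(y')$, and let $G$ be the candidate nearest to $y''$. Then

$$\|G-f\|^2\le\|G_l-f\|^2+2Z\|G-G_l\|,$$

where, given the candidates, $Z$ is the largest modulus of at most $L$ centred normal variables of variance $1+\eta^{-2}$. It follows that $\|G-f\|\le\|G_l-f\|+2Z$, with $\mathbb EZ^2=O(J)$. Since $f/c\in\Theta_l$ whenever $f\in\Theta$,

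$$\sup_{f\in\Theta}\mathrm{MSE}(G,f)^{1/2}\le c\sup_{f\in\Theta_l}\mathrm{MSE}(\hat g_l,f)^{1/2}+O\big(\sqrt{J/n}\big).\tag{9}$$

**The pilot.** Take each $\hat g_l$ to have maximum MSE over $\Theta_l$ within $1/n$ of $R_n(\Theta_l)$. Let $\tilde f$ be the average of $G$ over the auxiliary randomness. By Jensen's inequality, (8) and (9),

$$\sup_{f\in\Theta}\mathrm{MSE}(\tilde f,f)=(1+o(1))R_n(\Theta)\tag{10}$$

for every admissible ball. This fact alone is not new: Zhang (2005) gives an explicit estimator with this property in the infinite sequence model. From now on, RUN and RUN-ISO use the pilot $\tilde f$.

**The RUN-CV estimator.** Now take each $\hat g_l$ to be faithful, with maximum MSE over $\Theta_l$ within $1/n$ of $R_n^\circ(\Theta_l)$. Selection could multiply the failure probability by $L$, so we add a safeguard. Let $m_l(y)$ be the largest integer $m\ge0$ such that

$$P\{\kappa(G_l)\ge m\mid y\}\ge1/(JL).$$

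This probability involves only the auxiliary randomness, so $m_l$ is a statistic. **RUN-CV** returns $G$ if $\kappa(G_l)\le m_l$ for all $l$. Otherwise it returns RUN, randomised independently. For the finitely many $J$ with

$$L^3J^22^{-\sqrt J/3}+1/J>1,\tag{11}$$

it always returns RUN.

## 5 Conclusion

Noise-free reconstruction extends from constant signals to all signals, as a bound on the number of monotone runs. On admissible Besov balls this costs no logarithm and at most a factor of two, and a single estimator attains the best possible constant.

The guarantee concerns the number of extrema and says nothing about their positions. The noise level is assumed known. The estimators with exact constants are built from minimax rules that are not available in closed form, and we make no claim about their practical performance. An efficient implementation, and the value of $R_n^\circ/R_n$ for a given ball, remain open.

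## A Proofs of Proposition 3.4 and Theorem 3.1

Fix an admissible ball $\Theta$. Write $|x|_t=n^{-1/t}\|x\|_t$, and let $\|x\|_U$ be the Euclidean norm of the restriction of $x$ to a set $U$.

### A.1 Two approximation lemmas

The first lemma is a discrete version of the adaptive approximation of Birman and Solomyak (1967).

**Lemma A.1** *There is $t\in(2,\infty)$ such that, for every $f\in\Theta$ and real $m\ge1$, some vector $f^{[m]}$ satisfies $\kappa(f^{[m]})\le m$ and $|f-f^{[m]}|_t\le Km^{-\nu}$. Moreover, $e_0(f)^2\le Kn$.*

*Proof.* We use only $\|\tilde d_j\|_p\le C2^{-js}$. If $p>2$, Hölder's inequality lets us replace $p$ by $t=\min(p,3)$. If $p\le2$, take $t>2$ close to 2. In both cases $p\le t$ and $\gamma:=\nu-1/p+1/t>0$.

Write $f=\bar f+\sum_ju_j$, where $u_j=\sum_k\tilde d_{j,k}\Psi_{j,k}$ and $\Psi_{j,k}$ is $\sqrt n$ times a row of $W$. Up to a shift of index, the $l$th entry of $\Psi_{j,k}$ is $\int\psi_{j,k}((l+x)/n)\varphi(x)\,dx$, where $\varphi$ is the father wavelet and $\psi_{j,k}$ the periodised wavelet. Thus $\Psi_{j,k}$ is bounded by $K2^{j/2}$ and supported on a cyclic interval of length at most $Kn2^{-j}$. By Taylor's theorem, on each dyadic interval of level $i\ge j$ it is uniformly within $K2^{j/2-(i-j)r}$ of a polynomial of degree at most $r$. For Haar vectors these statements hold for every $r$.

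Let $E(I)$ be the $|\cdot|_t$ error of the best approximation to $f$ on $I$ by such a polynomial, and $E_j(I)$ the same error for $u_j$. We bound the $\ell_p$ norm of $E_j(I)$ over the intervals $I$ of level $i$.

For $j\le i$, each interval meets at most $K$ supports and each support meets at most $K2^{i-j}$ intervals. The norm is then at most

$$K2^{-i/t}\,2^{j/2-(i-j)r}\,2^{(i-j)/p}\|\tilde d_j\|_p\le K2^{-i\gamma}2^{-(i-j)(r-\nu)}.$$

For $j>i$, use the zero polynomial and $p\le t$ to get the bound $K2^{j(1/2-1/t)}\|\tilde d_j\|_p\le K2^{-j\gamma}$. Summing over $j$, in $p$th powers if $p<1$, gives $\sum_IE(I)^p\le K2^{-i\gamma p}$.

Starting from $\{1,\dots,n\}$, bisect an interval whenever $E(I)>m^{-\nu-1/t}$. The number of bisections is at most

$$\sum_i\min\{2^i,\,Km(m2^{-i})^{\gamma p}\}\le Km.$$

The resulting piecewise polynomial has at most $Km$ runs and error at most $Km^{-\nu}$. Rescaling $m$ proves the claim for $m$ above a constant. For smaller $m$, and for the bound on $e_0$, use $|f-\bar f|_t\le K\sum_j2^{-j\gamma}\le K$. □

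Since $nN^{-2\nu}=N$, Hölder's inequality gives, for any set $U$,

$$\|f-f^{[m]}\|_U^2\le K(|U|/n)^{1-2/t}(N/m)^{2\nu}N.\tag{12}$$

For a dyadic interval $I$, let $I^*\subset\mathbb Z$ be the concentric interval of length $5|I|$. Let $\omega_I$ be the Euclidean distance of $f|_{I^*}$ from the monotone sequences, with $\omega_I=\infty$ if $I^*\not\subset\{1,\dots,n\}$. Let $B_j(\delta)$ count the intervals of level $j$ with $\omega_I>\delta$.

Each index belongs to at most five sets $I^*$ of a given level. By (R4) and Hölder's inequality, for any vector $g$ and any $u\ge2$,

$$B_j(\delta)\le4+5\,\mathrm{ex}(g)+5\delta^{-u}(5n2^{-j})^{u/2-1}\|f-g\|_u^u.\tag{13}$$

Taking $g=f^{[m]}$ and $u=t$ yields

$$B_j(\delta)\le4+5m+K\delta^{-t}N(2^j/N)^{1-t/2}(N/m)^{\nu t}.\tag{14}$$

Put $\rho=(t/2-1)/(1+\nu t)$. For $2^j\ge N$ choose $m=N(2^j/N)^{-\rho}$, which is at least 1 because $2\nu\rho<1$. For $2^j<N$ use $B_j(1)\le2^j$. We obtain

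$$B_j(1)\le KN\min\{2^j/N,\ (2^j/N)^{-\rho}\}.\tag{15}$$

Call a dyadic partition *graded* if the lengths of adjacent cells differ by a factor of at most two. The second lemma turns an approximation of cell means into an approximation of $f$ without adding a run.

**Lemma A.2** *Let $\mathcal P$ be graded, and let $\mathcal B\subset\mathcal P$ contain all cells with $\omega_I=\infty$. For every $h$ there is a vector $g$, equal to $A_{\mathcal P}h$ on the cells of $\mathcal B$, such that $\kappa(g)\le\kappa(h)$ and*

$$\sum_{I\in\mathcal P\setminus\mathcal B}\|f-g\|_I^2\le K\Big(\|A_{\mathcal P}(f-h)\|^2+\sum_{I\in\mathcal P\setminus\mathcal B}\omega_I^2\Big).$$

*Proof.* List the cells as $I_1,\dots,I_M$, and let $a_l$ be the mean of $h$ on $I_l$. The first and last cells belong to $\mathcal B$.

For $I_l\notin\mathcal B$, take a monotone $u^l$ on $I_l^*\supset I_{l-1}\cup I_l\cup I_{l+1}$ attaining $\omega_{I_l}$. Cut $I_l$ into a left part $I_l^-$ and a right part $I_l^+$, possibly empty, where $u^l$ crosses $a_l$. If $u^l$ is non-decreasing, this means $u^l\le a_l$ on $I_l^-$ and $u^l\ge a_l$ on $I_l^+$. Otherwise the inequalities are reversed. For $I_l\in\mathcal B$, put $I_l^\pm=\emptyset$ and $g=a_l$ on $I_l$.

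On each $V=I_l^+\cup I_{l+1}^-$ we shall take $g$ to be a monotone chain between $a_l$ and $a_{l+1}$. Then (R1) and (R2) give $\kappa(g)\le\kappa(h)$. Put

$$\zeta_l=\|A_{\mathcal P}(f-h)\|_{I_l}+\omega_{I_l},$$

omitting the last term when $I_l\in\mathcal B$. It suffices to achieve $\|f-g\|_V\le K\zeta$, where $\zeta=\zeta_l+\zeta_{l+1}$.

Suppose $V\ne\emptyset$. By reflection and change of sign, assume that $I_l\notin\mathcal B$ and that $u=u^l$ is non-decreasing. The means of $u$ on $I_l$ and $I_{l+1}$ are within $\Delta=2\zeta|I_l|^{-1/2}$ of $a_l$ and $a_{l+1}$. Hence

$$a_l\le u\le a_{l+1}+\Delta\ \text{ on }I_l^+,\qquad u\ge a_l-\Delta\ \text{ on }I_{l+1}^-.$$

If $I_{l+1}^-\ne\emptyset$, then $u'=u^{l+1}$ is defined and $\|u-u'\|_{I_{l+1}}\le\zeta$. There are two possibilities.

* If $u'$ is non-decreasing, then $(u-a_{l+1})_+\le|u-u'|$ on $I_{l+1}^-$.
* Otherwise $u$ and $u'$ have non-positive empirical covariance on $I_{l+1}$. There $u$ is within Euclidean distance $\zeta$ of its mean, so $\|u-a_{l+1}\|_{I_{l+1}}\le K\zeta$.

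In all cases,

$$\|(a_l-u)_+\|_V+\|(u-a_{l+1})_+\|_V\le K\zeta.$$

On $V$, let $g$ be $u$ clipped to $[a_l,a_{l+1}]$ if $a_l\le a_{l+1}$, and the constant $a_{l+1}$ otherwise. Either way $|g-u|\le(a_l-u)_++(u-a_{l+1})_+$. As $\|f-u\|_V\le\zeta$, the claim follows. □

### A.2 Proof of Proposition 3.4

Fix $\epsilon\in(0,1)$. Choose $a\ge1$ with $a^{-2\nu}\le\epsilon$ and an integer $b\ge\epsilon^{-2\nu-1}$. Put $\delta^2=\epsilon/a$ and $\xi=\epsilon/(60b)$. The constants $K$ below do not depend on these choices. All statements hold for large $n$, uniformly over $f\in\Theta$.

**Step 1: an approximation with few more than $\hat k$ extrema.** Let $j$ satisfy $xN\le2^j<2xN$, for a large constant $x$. Let $\mathcal P$ consist of all intervals of level $j$, let $\mathcal B$ be those with $\omega_I>\delta$, and let $U$ be their union. Since $t>2$, (14) and (12) allow us to fix $x$ so large that

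$$|\mathcal B|\le6\xi N,\qquad|U|/n\le6/x,\qquad\|f-f^{[\xi N]}\|_U^2\le\epsilon N.$$

The vector $f^{[aN]}$ is monotone on all but at most $5aN$ of the sets $I^*$ with $I\notin\mathcal B$. Therefore

$$\sum_{I\in\mathcal P\setminus\mathcal B}\omega_I^2\le5aN\delta^2+5\|f-f^{[aN]}\|^2\le K\epsilon N.$$

For each group $S$ at level $j$, let $u_S$ attain $F(\theta_S)$ in (4). Then $\|u_S-\theta_S\|\le1$, because $F\le D$. Let $h$ be the vector, constant on each cell, whose normalised sums are the entries of the $u_S$. By (R3),

$$\mathrm{ex}(h)\le\Sigma_j+2M_j,\qquad\|A_{\mathcal P}(f-h)\|^2\le M_j,$$

and $M_j=2^j/D=o(N)$.

Apply Lemma A.2, and replace its output by $f^{[\xi N]}$ on $U$. This involves at most $2|\mathcal B|$ cuts. By (R3), the resulting non-random vector $g$ satisfies

$$\mathrm{ex}(g)\le\Sigma_j+26\xi N,\qquad\|f-g\|^2\le K\epsilon N.\tag{16}$$

Let $\mathcal E$ be the event that $f\in\mathcal C$ and $\hat k\ge\Sigma_j-\xi N$. By (3), (5) and $H=n^{o(1)}$, its probability is at least $1-2/n$. On $\mathcal E$ we have $\mathrm{ex}(g)\le\hat k+27\xi N$. The next two steps bound $e_{\hat k}(f)$ on $\mathcal E$.

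**Step 2: the case $k:=\mathrm{ex}(g)\ge\epsilon N$.** Put $g'=f^{[k/4]}$, so that $\|f-g'\|^2\le K\epsilon^{-2\nu}N$. Cut $\{1,\dots,n\}$ into $b$ intervals, each containing at least $\lfloor k/b\rfloor$ marks of $g$. The restriction of $g$ to each has at least $k/b-3$ interior extrema.

On at least half of these intervals, $g'$ has at most $k/(2b)$ interior extrema. On one of those, its squared error is at most $2\|f-g'\|^2/b\le K\epsilon N$. Replace $g$ by $g'$ on that interval and call the result $g''$. By (R3),

$$\mathrm{ex}(g'')\le k-\frac{k}{2b}+7\le\hat k+27\xi N-30\xi N+7\le\hat k-1.$$

Thus $g''\in\mathcal M_{\hat k}$ and $e_{\hat k}(f)^2\le K\epsilon N$.

**Step 3: the case $\mathrm{ex}(g)<\epsilon N$.** By (16) and (13) with $u=2$, we have $B_i(1)\le K\epsilon N$ at every level $i$. Taking the geometric mean with (15) and summing gives $\sum_iB_i(1)\le K\sqrt\epsilon\,N$.

Form a new partition $\mathcal P'$ by starting from $\{1,\dots,n\}$ and bisecting $I$ whenever $|I|>1$ and $\omega_I>1$. Then $|\mathcal P'|\le K\sqrt\epsilon\,N$.

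This partition is graded. Indeed, suppose that a cell $I$ had a neighbour of length at most $|I|/4$. The neighbour's ancestor $I'$ of length $|I|/2$ was bisected, and $(I')^*\subset I^*$. So $\omega_I\ge\omega_{I'}>1$, and $I$ would have been bisected too.

Take $h\in\mathcal C$ with $\kappa(h)=\hat k_0\le\hat k$. Since $f\in\mathcal C$,

$$\|A_{\mathcal P'}(f-h)\|^2\le4(10|\mathcal P'|+4\lambda).$$

Apply Lemma A.2 with $\mathcal B$ the set of singleton cells. All other cells have $\omega_I\le1$, and the squared error on the singletons is at most $\|A_{\mathcal P'}(f-h)\|^2$. Hence

$$e_{\hat k}(f)^2\le K(|\mathcal P'|+\lambda)\le K\sqrt\epsilon\,N.$$

Off $\mathcal E$, we use $e_{\hat k}(f)^2\le e_0(f)^2\le Kn$. In both cases, therefore, $\mathbb E\,e_{\hat k}(f)^2\le K\sqrt\epsilon\,N+K$. Since $\epsilon$ is arbitrary, the proposition follows. □

### A.3 Proof of Theorem 3.1

By (7), (10) and Proposition 3.4, the faithful estimator RUN has maximum MSE at most $(2+o(1))R_n(\Theta)$. This proves the bound on $R_n^\circ(\Theta)$.

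Given $y$, RUN-CV falls back on RUN with probability at most $L/(JL)=1/J$, independently of the draw made by RUN. For large $n$, its MSE is thus at most

$$\mathrm{MSE}(G,f)+J^{-1}\mathrm{MSE}(\hat f^{\rm RUN},f).$$

By (8) and (9), this is at most $(1+o(1))R_n^\circ(\Theta)$, uniformly on $\Theta$.

It remains to prove faithfulness, which also gives the matching lower bound on the maximum risk. We use the hypercontractive inequality of Nelson (1973): if $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\varrho\,\mathrm{Id}$, then

$$\|\mathbb E[u(X')\mid X]\|_{L^2}\le\|u(X')\|_{L^{1+\varrho^2}}.$$

Fix any $f\in\mathbb R^n$. Take $X=\varepsilon$, $X'=(\varepsilon+\eta z)/c$, $\varrho=1/c$ and

$$u(X')=P\{\kappa(G_l)>\kappa(f)\mid X'\}.$$

Then $0\le u\le1$, and $\mathbb Eu(X')\le1/n$ because $\hat g_l$ is faithful. Hence $\pi_l=P\{\kappa(G_l)>\kappa(f)\mid y\}$ satisfies

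$$\mathbb E\pi_l^2\le n^{-2/(1+c^{-2})}\le n^{-1-\eta^2/3}=n^{-1}2^{-\sqrt J/3}.$$

If $m_l>\kappa(f)$, then $\pi_l\ge1/(JL)$. Markov's inequality and a union bound give

$$P\{\max_lm_l>\kappa(f)\}\le L^3J^22^{-\sqrt J/3}/n.$$

When $G$ is returned, $\kappa(G)\le\max_lm_l$. The probability that RUN is returned and has too many runs is at most $1/(Jn)$. The total failure probability is therefore at most $1/n$ unless (11) holds, and in that case RUN-CV equals RUN. □

## B Proof of Theorem 3.2

Suppose that $\kappa(f)\le k_n$. On the event in (6) we have $\hat k\le k_n$, so $\hat f\in\hat{\mathcal K}$ and $\kappa(\hat f)\le\hat k_0\le\kappa(f)$. This proves the first assertion.

For general $f$, projection onto a closed convex set is a contraction, so

$$\|\hat f-f\|\le\|\tilde f-f\|+\mathrm{dist}(f,\hat{\mathcal K})\,\mathbb I\{\hat k\le k_n\}.$$

The distance never exceeds $e_0(f)$. By (3), (10), Lemma A.1 and Proposition 3.4, it suffices to show that, when $f\in\mathcal C$,

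$$\mathrm{dist}(f,\hat{\mathcal K})^2\le K\{e_{\hat k}(f)^2+(\hat k+1)\log^2n\}.\tag{17}$$

Take $h\in\hat{\mathcal K}\cap\mathcal C$. Every interval $I$ is a union of cells of a dyadic partition with at most $2J+1$ cells. The Cauchy–Schwarz inequality therefore gives

$$\Big|\sum_{i\in I}(f_i-h_i)\Big|\le K\sqrt{|I|\log n}.\tag{18}$$

Let $g\in\mathcal M_{\hat k}$ be nearest to $f$. Cut $\{1,\dots,n\}$ into at most $2\hat k+1$ intervals $[a,b]$, on each of which $g$ is monotone and the pattern prescribes a single direction, or constancy. On each we construct a monotone $g'$ with $g'_a=h_a$ and $g'_b=h_b$. The concatenation then lies in $\hat{\mathcal K}$.

Assume without loss of generality that $h$ is non-decreasing on $[a,b]$. Let $\mu_i$ be the larger of the absolute values of the means of $g-h$ over $[a,i]$ and $[i,b]$.

* If $g$ is non-increasing, take $g'=h$. Then $g-h$ is monotone, so its $i$th value lies between these two means.
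* Otherwise, clip $g$ to $[h_a,h_b]$ and reset the endpoints to $h_a$ and $h_b$. By monotonicity, $g_i-h_b$ is at most the mean of $g-h$ over $[i,b]$, and $h_a-g_i$ is at most the mean of $h-g$ over $[a,i]$.

In both cases $|g'_i-g_i|\le\mu_i$, including at the endpoints. Write $g-h=(g-f)+(f-h)$. Applying Hardy's inequality to the first term and (18) to the second gives

$$\sum_{i=a}^b\mu_i^2\le K\|g-f\|_{[a,b]}^2+K\log n\sum_{l=1}^n\frac1l.$$

Summing over the intervals proves (17). □

## C Proof of Theorem 3.3

We choose a ball whose least favourable prior sits on one level and makes most coefficients there zero. The posterior mean then has many more extrema than the signal.

**The scalar problem.** Let $b(\Pi)$ be the Bayes risk for estimating $U\sim\Pi$ from $U+N(0,1)$. Let $\phi$ be the standard normal density and $\phi_\Pi$ the marginal density. The Bayes rule is $y+\phi_\Pi'(y)/\phi_\Pi(y)$, and

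$$b(\Pi)=1-\int(\phi_\Pi')^2/\phi_\Pi<1.$$

The integrand is at most $\int(y-u)^2\phi(y-u)\Pi(du)$, which has integral one. Both functions converge pointwise under weak convergence of $\Pi$, so $b$ is weakly continuous by generalised dominated convergence. It is also concave.

It follows that

$$\beta(\tau)=\sup\{b(\Pi):\mathbb E|U|\le\tau\}$$

is concave and is attained by a symmetric prior. As $\beta<1$ and $\beta(\tau)\to1$ for $\tau\to\infty$, it is strictly increasing. Donoho and Johnstone (1994b) proved that

$$\beta(\tau)\sim\tau\sqrt{2\log(1/\tau)}\qquad(\tau\to0).\tag{19}$$

We claim that, for some $\tau_0\le1/20$, every maximiser with $\tau\le\tau_0$ satisfies

$$\Pi(\{0\})\ge1-\tau.\tag{20}$$

Obtain $\Pi'$ from $\Pi$ by moving the mass of $[-1,1]$ to zero, and put $a=\mathbb E[|U|\,\mathbb I\{|U|\le1\}]$. Then $\Pi'(\{0\})\ge1-\tau\ge1/2$. By Jensen's inequality, the Bayes rule $\delta$ of $\Pi'$ satisfies

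$$e^{(\delta(y)-y)^2/2}\le\{\sqrt{2\pi}\,\phi_{\Pi'}(y)\}^{-1}\le2e^{y^2/2}.$$

Its risk function is therefore Lipschitz on $[-1,1]$, with an absolute constant $K_0$. Using this rule under $\Pi$ gives $\beta(\tau)\le\beta(\tau-a)+K_0a$. By concavity,

$$a\,\{\beta(2\tau)-\beta(\tau)\}/\tau\le K_0a.$$

By (19), this forces $a=0$ for small $\tau$, which proves (20).

**The ball.** Take $p=C=1$ and $\nu=1/2+1/(2m)$ for an integer $m\ge2$, and put $\gamma=\nu+1/2$. Restrict $J$ to multiples of $2m+1$, so that $N$ is a power of two. Define

$$V(c)=\sup_{i\in\mathbb Z}2^i\beta(c2^{-i\gamma}),\qquad0\le c\le1.$$

By (19), the terms tend to zero uniformly in $c$ as $|i|\to\infty$, and $V(1)\to\infty$ as $m\to\infty$. Terms with $2^{-i\gamma}\ge\tau_0$ are at most $1/\tau_0$. We can therefore fix $m$ so that $V(1)$ is attained at an index $i_0$ with $\tau:=2^{-i_0\gamma}<\tau_0$.

The identity $V(2^{-\gamma}c)=V(c)/2$ gives $V(c)\le2c^{1/\gamma}V(1)$. This is at most $c^{1/(2\gamma)}V(1)$ for $c\le4^{-\gamma}$. On $[4^{-\gamma},1]$ only finitely many terms compete, and each has slope bounded away from zero. There $V(c)\le\{1-a_0(1-c)\}V(1)$ for some $a_0>0$. Hence we can fix $q>0$ so small that

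$$V(c)\le c^qV(1),\qquad0\le c\le1.$$

Theorem 3.3 of Zhang (2005) provides a levelwise estimator whose risk, uniformly on any Besov ball with $\nu>(1/p-1/2)_+$, exceeds the ideal separable risk by a quantity of smaller order than the minimax risk. Applied with zero coefficients at levels $j\ge J$, it gives

$$nR_n(\Theta)\le\sup_{f\in\Theta}\sum_j2^jb(\Pi_j)+o(N),$$

where $\Pi_j$ is the empirical distribution of the $d_{j,k}$ at level $j$.

Put $c_j=2^{js}\|\tilde d_j\|_1$, so that $\sum_jc_j^q\le1$. The first absolute moment of $\Pi_j$ is $c_j(2^j/N)^{-\gamma}$, and so $2^jb(\Pi_j)\le NV(c_j)$. With $M=2^{i_0}N$, we conclude that

$$nR_n(\Theta)\le NV(1)+o(N)=M\beta(\tau)+o(M).\tag{21}$$

**The contradiction.** If the theorem fails for this ball, there are faithful estimators $\hat f$ with maximum MSE $(1+o(1))R_n(\Theta)$ along our sequence of $n$.

Let $\Pi$ be a symmetric maximiser for $\beta(\tau)$, and let $\Pi^{(n)}$ be the law of $(1-1/J)U\,\mathbb I\{|U|\le J\}$. Draw the coefficients at the level with $2^j=M$ independently from $\Pi^{(n)}$, and set all others to zero. By Hoeffding's inequality,

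$$P(f\notin\Theta)\le\exp(-2M\tau^2/J^4).$$

Every draw has norm at most $J\sqrt n$. We may shrink $\hat f$ radially into the ball of that radius, since this preserves $\kappa(\hat f)$ and does not increase the loss at any draw. By (21), its Bayes risk for the loss $\|\hat f-f\|^2$ is then at most $M\beta(\tau)+o(M)$.

This Bayes risk also equals $Mb(\Pi^{(n)})+\mathbb E\|\hat f-\mu\|^2$, where $\mu$ is the posterior mean of $f$. Since $b(\Pi^{(n)})\to\beta(\tau)$,

$$\mathbb E\|\hat f-\mu\|^2=o(M).\tag{22}$$

The Bayes rules of $\Pi^{(n)}$ are odd and non-decreasing, and converge pointwise to the strictly increasing Bayes rule of $\Pi$. Each empirical coefficient lies outside $[-0.1,0.1]$ with probability at least $0.9$. So, for some $a_1>0$ and large $n$, the $M$ coefficients of $\mu$ at level $j$ independently exceed $a_1$ in modulus with probability at least $0.9$.

Group the Haar supports at this level into $M/2$ adjacent pairs. With probability tending to one, both coefficients exceed $a_1$ in modulus in at least $0.4M$ pairs. On the four quarters of such a pair, $\mu$ takes values proportional to $(d,-d,d',-d')$, and so changes sign at least twice. A monotone vector must therefore be zero or of the wrong sign throughout one quarter, which contributes at least $a_1^2/2$ to its squared distance from $\mu$.

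By (22) and (R3), $\kappa(\hat f)\ge M/3$ with probability tending to one. On the other hand, each non-zero Haar coefficient creates at most three non-zero differences of $f$. By (20) and $\tau\le1/20$, we have $\kappa(f)\le M/5$ with probability tending to one. This contradicts (2), averaged over the prior. □
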